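# A Short Regret Analysis for Linear Bandits in Peer to Peer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Korda, Szörényi and Li (2016) for the Distributed Confidence Ball algorithm, in which peers solve a common linear bandit problem and pool their data by gossip. There are two effects to control: imperfect mixing and delay. For the first, one second moment calculation shows that, with high probability, the mixing errors of all peers in all rounds after a burn-in add up to at most one. For the second, we show that delay lengthens a confidence width by at most the decrease of $\operatorname{tr}A^{-1/2}$, where $A$ is the covariance matrix of the whole network. These decreases telescope. The argument recovers the published bound, with its constants, for all horizons at once.

## 1 Introduction

Agents facing the same bandit problem learn faster if they pool their observations. Korda et al. (2016) showed that, for linear bandits, one exchange per agent per round is enough to match the regret rate of a central learner. This is their main theorem, and their later analysis of clustered networks rests on it. Our purpose is to prove that theorem more simply.

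**Multi-Agent Linear Bandits** Let $V$ be a set of $n$ agents. In round $s=1,2,\dots$, agent $i$ is offered a nonempty compact subset $\mathcal D_s^i$ of the unit ball of $\mathbb R^d$, which may depend on the past. It picks $x_s^i\in\mathcal D_s^i$ and observes
$$r_s^i=(x_s^i)^\top\theta+\xi_s^i .$$
Order the observations by round and then by agent. As usual, each noise term is $R$-subGaussian, with $R>0$, given its action and everything earlier: $\mathbb E[e^{\lambda\xi_s^i}\mid\text{past}]\le e^{\lambda^2R^2/2}$ for all real $\lambda$. In particular, $\mathbb E(\xi_s^i)^2\le R^2$. The instantaneous and cumulative regrets are
$$\rho_s^i:=\max_{y\in\mathcal D_s^i}y^\top\theta-(x_s^i)^\top\theta,\qquad \mathcal R_t:=\sum_{s=1}^t\sum_{i\in V}\rho_s^i .$$
We write $S:=\|\theta\|_2$, so that $\rho_s^i\le 2S$.

**Gossip protocol** In the Distributed Confidence Ball algorithm (DCB), each agent repeatedly averages its statistics with those of a random partner. This creates two difficulties. An agent holds each observation with a random weight, rather than with weight one. Also, to give these weights time to settle, it must act on data that are logarithmically many rounds old.

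**Our main contributions** We handle the weights by treating each agent's statistics as a perturbation of the exact, delayed ones. An agent's confidence ball need not contain $\theta$. It is enough that it nearly does, with errors that are summable. So we need no weighted concentration inequality, and no union bound over agents or rounds.

We handle the delay by a telescoping sum (Proposition 3). It applies to every action, so we never have to identify or count the actions for which the delay matters. Besides these two arguments we use three standard single-agent and matrix facts, all proved in the Appendix.

## 2 Linear Bandits and the DCB Algorithm

We write $\|y\|_P:=\sqrt{y^\top Py}$, and $P\preceq Q$ when $Q-P$ is positive semidefinite. Sums over rounds start at $1$, and empty sums are zero. Fix $\delta\in(0,1)$.

**Gossip Sharing Protocol for DCB** In round $s$, the agents use the observations of rounds up to
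$$\tau(s):=s-D(s),\qquad\text{where } D(s):=\max\big\{1,\lceil 4\log_2(n^{3/2}s)\rceil\big\}.$$
Each agent keeps *active* statistics, initially $(I,0)$, and a *buffer* with one entry for each round that is not yet in use.

Round $s$ begins with a uniformly random permutation $\sigma_s$ of $V$, independent of the past. Agent $i$ averages its buffer and its active statistics with those of $\sigma_s(i)$. It then moves the entries of rounds up to $\tau(s)$ from the buffer into the active statistics. After playing $x$ and observing $r$, it appends $(nxx^\top,nrx)$ to its buffer.

The weight that agent $i$ gives in round $s$ to agent $j$'s observation from round $u$ therefore satisfies
$$w_{i,u}^{j,u}=n\mathbf 1\{i=j\},\qquad w_{i,s}^{j,u}=\tfrac12\big(w_{i,s-1}^{j,u}+w_{\sigma_s(i),s-1}^{j,u}\big)\quad(s>u),\tag{1}$$
and the active statistics are
$$\tilde A_s^i=I+\sum_{u\le\tau(s)}\sum_{j\in V}w_{i,s}^{j,u}\,x_u^j(x_u^j)^\top,\qquad \tilde b_s^i=\sum_{u\le\tau(s)}\sum_{j\in V}w_{i,s}^{j,u}\,r_u^jx_u^j .$$

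**DCB algorithm** Each agent applies the OFUL rule of Abbasi-Yadkori et al. (2011) to its active statistics. For $A\succeq I$ let
$$g(A):=\sqrt{\ln\det A+2\ln(3/\delta)}\ \ge 1 .$$
The confidence ball of agent $i$, in the norm $\|\cdot\|_{\tilde A_s^i}$, has centre and radius
$$\tilde\theta_s^i:=(\tilde A_s^i)^{-1}\tilde b_s^i,\qquad c_s^i:=S+W_s^i\,R\,g(\tilde A_s^i).$$
The agent plays the action that is optimistic for this ball:
$$x_s^i\in\arg\max_{y\in\mathcal D_s^i}\Big(y^\top\tilde\theta_s^i+c_s^i\|y\|_{(\tilde A_s^i)^{-1}}\Big).\tag{2}$$
Plain OFUL takes $W_s^i=1$, while the analysis of Korda et al. inflates the radius by the largest weight in use. We cover both, by allowing any $W_s^i\ge1$ that does not exceed the larger of $2$ and the largest active weight in the network in round $s$.

**Conventions** The printed description of DCB has a few inconsistencies, which we resolve as the original analysis does.

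- The original theorem prints the delay in place of $\tau$. We take $\tau$ from the DCB pseudo-code, rounded to an integer.
- The printed updates omit the factor $n$ on new entries and the factor $\frac12$ on active statistics, and the pseudo-code does not mix the latter. The original analysis uses weights of mean one whose variance halves in every round, as in (1).
- The level $\delta/3$ in $g$ is the substitution made at the end of the original proof.

### 2.1 Results for DCB

Define
$$\Lambda(t):=d\ln(1+nt/d),\qquad \beta(t):=R\sqrt{\Lambda(t)+\ln(1/\delta)}+S,$$
$$N(\delta):=\frac{\sqrt3}{(1-2^{-1/4})\sqrt\delta},\qquad \nu(n,d,t):=(d+1)d^2\big(4n\ln(n^{3/2}t)\big)^3 .$$

**Theorem 1.** *With probability at least $1-\delta$, the regret of DCB satisfies, for all $t\ge1$,*
$$\mathcal R_t\le\big(N(\delta)n+\nu(n,d,t)\big)S+4e^2\big(\beta(t)+4R\big)\sqrt{nt\Lambda(t)}.\tag{3}$$
*On the same event, for all $t\ge1$,*
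$$\mathcal R_t\le N(\delta)nS+2\big(3\beta(t)+4R\big)\Big(\sqrt{nt\Lambda(t)}+ndD(t)+3\Big).\tag{4}$$

Inequality (3) is Theorem 1 of Korda et al. (2016). We prove (4) and deduce (3) from it. In the last bracket of (4), the first term is what a central learner would pay, the second is the cost of delay, and the third is the cost of imperfect mixing after the burn-in.

Since $\mathcal R_t\le2ntS$ always, we also obtain a bound in expectation.

**Corollary 2.** *Fix $t$ with $nt\ge2$, and run DCB with $\delta=1/\sqrt{nt}$. Then $\mathbb E\mathcal R_t$ is at most $2S\sqrt{nt}$ plus the right-hand side of (4).*

#### Proof of Theorem 1

We compare every agent with the exact statistics
$$A_s:=I+\sum_{u\le s}\sum_{j\in V}x_u^j(x_u^j)^\top,\qquad Z_s:=\sum_{u\le s}\sum_{j\in V}\xi_u^jx_u^j ,$$
which equal $I$ and $0$ for $s\le0$. We use the following standard facts, where $P$ and $Q$ are positive definite.

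- **(F1)** $\ln\det P-\ln\det Q\le\operatorname{tr}\big(Q^{-1}(P-Q)\big)$.
- **(F2)** If $P\preceq Q$, then $Q^{-1}\preceq P^{-1}$ and $Q^{-1/2}\preceq P^{-1/2}$.
- **(F3)** (Abbasi-Yadkori et al., 2011, Theorem 1.) With probability at least $1-\delta/3$, we have $\|Z_s\|_{A_s^{-1}}\le R\,g(A_s)$ for all $s$.

Since $\operatorname{tr}A_t\le d+nt$, taking $Q=(1+nt/d)I$ in (F1) gives $\ln\det A_t\le\Lambda(t)$.

**Step 1: Bound the total mixing error.** Let $m:=\lfloor N(\delta)/2\rfloor$. As $N(\delta)>10.8/\sqrt\delta$, we have $m>4.4/\sqrt\delta$. Define
$$\varepsilon_s^i:=\sum_{u\le\tau(s)}\sum_{j\in V}\big|w_{i,s}^{j,u}-1\big|\,\big(1+|\xi_u^j|/R\big).$$
We claim that, with probability at least $1-2\delta/3$,
$$\sum_{s>m}\sum_{i\in V}\varepsilon_s^i\le1.\tag{5}$$

If the entries of $v\in\mathbb R^n$ sum to zero and $\sigma$ is a uniform permutation, then $\mathbb E[v\circ\sigma]=0$. Hence $\mathbb E\|\frac12(v+v\circ\sigma)\|_2^2=\frac12\|v\|_2^2$. The vector $(w_{i,s}^{j,u}-1)_{i\in V}$ always sums to zero, and its squared norm at $s=u$ is $n(n-1)$. So by Cauchy–Schwarz and (1),
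$$\mathbb E\Big(\sum_{i\in V}\big|w_{i,s}^{j,u}-1\big|\Big)^2\le n^2(n-1)\,2^{-(s-u)} .$$
These weights depend only on $\sigma_{u+1},\dots,\sigma_s$. They are therefore independent of $1+|\xi_u^j|/R$, whose $L^2$ norm is at most $2$. The triangle inequality in $L^2$, over $j$ and $k=s-u$, gives
$$\Big\|\sum_{i\in V}\varepsilon_s^i\Big\|_{L^2}\le 2n^2\sqrt{n-1}\sum_{k\ge D(s)}2^{-k/2}\le\frac{n^3\,2^{-D(s)/2}}{1-2^{-1/2}}\le\frac{3.5}{s^2},$$
where we used $2\sqrt{n-1}\le n$. The sum in (5) thus has $L^2$ norm at most $3.5/m$. By Markov's inequality, it exceeds $1$ with probability at most $(3.5/m)^2<2\delta/3$.

From now on we assume that (5) and the event in (F3) both hold. This has probability at least $1-\delta$, and the rest of the proof is deterministic.

**Step 2: Bound the instantaneous regret.** Fix $i$ and $s$, and drop these indices. Write $A:=A_{\tau(s)}$ and $Z:=Z_{\tau(s)}$. Let $\tilde Z:=\tilde b-(\tilde A-I)\theta$, which is $Z$ with the agent's weights inserted. Then
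$$\tilde A-A=\sum_{u\le\tau(s)}\sum_{j}\big(w_{i,s}^{j,u}-1\big)x_u^j(x_u^j)^\top,\qquad \tilde Z-Z=\sum_{u\le\tau(s)}\sum_{j}\big(w_{i,s}^{j,u}-1\big)\xi_u^jx_u^j .$$
The actions have norm at most one, and $A,\tilde A\succeq I$. Hence $\|\tilde Z-Z\|_2\le R\varepsilon$ and $A\preceq\tilde A+\varepsilon I\preceq(1+\varepsilon)\tilde A$. Likewise, $|\operatorname{tr}(Q^{-1}(\tilde A-A))|\le\varepsilon$ for $Q\in\{A,\tilde A\}$. By (F2) and (F1), for every vector $y$,
$$\|y\|_{\tilde A^{-1}}\le\sqrt{1+\varepsilon}\,\|y\|_{A^{-1}},\qquad \big|g(\tilde A)^2-g(A)^2\big|\le\varepsilon.\tag{6}$$
As $g\ge1$, this gives $g(A)\le\sqrt{1+\varepsilon}\,g(\tilde A)$. Now $\tilde\theta-\theta=\tilde A^{-1}(\tilde Z-\theta)$, so (6) and (F3) yield
$$\|\tilde\theta-\theta\|_{\tilde A}\le S+R\varepsilon+\sqrt{1+\varepsilon}\,\|Z\|_{A^{-1}}\le S+(1+2\varepsilon)R\,g(\tilde A)\le(1+2\varepsilon)c .$$
Every action $y$ has $\|y\|_{\tilde A^{-1}}\le1$, and so
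$$|y^\top(\tilde\theta-\theta)|\le c\|y\|_{\tilde A^{-1}}+2c\varepsilon .$$
Apply this to an optimal action $x^*$, use the rule (2), and apply it again to the chosen action $x$:
$$(x^*)^\top\theta\le x^\top\tilde\theta+c\|x\|_{\tilde A^{-1}}+2c\varepsilon\le x^\top\theta+2c\|x\|_{\tilde A^{-1}}+4c\varepsilon .$$
By (6), $\|x\|_{\tilde A^{-1}}\le\|x\|_{A^{-1}}+\varepsilon$. Restoring the indices, we have shown that
$$\rho_s^i\le2c_s^i\Big(\|x_s^i\|_{A_{\tau(s)}^{-1}}+3\varepsilon_s^i\Big).\tag{7}$$

**Step 3: Control the delay.** To sum the widths in (7) we use the following inequality, which is proved after Step 4.

**Proposition 3.** *For any vectors $x_s^i$ in the unit ball, and any integers $t\ge1$ and $D\ge0$,*
$$\sum_{s=1}^t\sum_{i\in V}\|x_s^i\|_{A_{s-D}^{-1}}\le\sqrt{nt\Lambda(t)}+ndD .$$

We apply it with $D=D(t)$, noting that $A_{\tau(s)}\succeq A_{s-D(t)}$ for $s\le t$.

**Step 4: Sum the regret and compare constants.** The first $m$ rounds cost at most $2mnS\le N(\delta)nS$. For $m<s\le t$, (5) shows that $\varepsilon_s^i\le1$ and that every active weight is at most $2$. So $W_s^i\le2$, and by (6),
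$$c_s^i\le S+2R\sqrt{\Lambda(t)+2\ln(1/\delta)+1+2\ln3}\le3\beta(t)+4R .$$
Summing (7) with the help of (5) and Proposition 3 proves (4).

If $t\le5$ or $2nt\le\nu(n,d,t)$, then (3) follows from $\mathcal R_t\le2ntS$. Otherwise put $K:=4nd\ln(n^{3/2}t)\ge4nd$. Then $nt>\nu(n,d,t)/2\ge K^3/2\ge K^2$, and $\Lambda(t)\ge\ln(1+nt)\ge1$. Therefore
$$ndD(t)+3\le K/\ln2+nd+3\le3K\le3\sqrt{nt\Lambda(t)} .$$
The second term of (4) is then at most $24(\beta(t)+4R)\sqrt{nt\Lambda(t)}$. Since $24<4e^2$, (3) follows. ∎

#### Proof of Proposition 3

Let $f(s):=\operatorname{tr}A_s^{-1/2}\in(0,d]$. By (F2), the matrix $A_{s-D}^{-1/2}-A_s^{-1/2}$ is positive semidefinite, so its operator norm is at most its trace. For $\|x\|_2\le1$, the triangle inequality gives
$$\|x\|_{A_{s-D}^{-1}}=\big\|A_{s-D}^{-1/2}x\big\|_2\le\|x\|_{A_s^{-1}}+f(s-D)-f(s).\tag{8}$$
The differences of $f$ telescope:
$$\sum_{s=1}^t\big(f(s-D)-f(s)\big)=\sum_{s=1-D}^{0}f(s)-\sum_{s=t-D+1}^{t}f(s)\le dD .$$
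Over all agents they contribute at most $ndD$. For the remaining terms, (F1) gives
$$\sum_{i\in V}\|x_s^i\|_{A_s^{-1}}^2=\operatorname{tr}\big(A_s^{-1}(A_s-A_{s-1})\big)\le\ln\det A_s-\ln\det A_{s-1}.$$
Summed over $s\le t$, this is at most $\ln\det A_t\le\Lambda(t)$. By Cauchy–Schwarz, the $nt$ terms $\|x_s^i\|_{A_s^{-1}}$ add up to at most $\sqrt{nt\Lambda(t)}$. ∎

## 3 Discussion

**Relationship to existing literature** The algorithm and the bound (3) are due to Korda et al. (2016). Their proof establishes a weighted confidence ellipsoid, removes the weights one rank-one update at a time, and bounds the weights round by round. It then counts the actions for which the delay matters, and applies the elliptical potential lemma to the rest.

We keep their burn-in and their use of $\sum|w-1|$ as a measure of imbalance. Their counting argument tracks $\operatorname{tr}A^{-1}$, a precursor of our potential $f$. The halving of the variance in Step 1 is a known property of gossip, which they take from Szörényi et al. (2013, Lemma 4). Fact (F3) and the optimism argument in Step 2 come from the single-agent analysis of Abbasi-Yadkori et al. (2011).

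The closest later analysis is that of Amani and Thrampoulidis (2021), for deterministic consensus on a fixed graph. It has the same stages as the original: weighted confidence sets for all agents, a comparison lemma for imperfect information, a count of exceptional actions, and the elliptical potential lemma. Wang et al. (2020), who assume a server, and Chan et al. (2021), who study parallel bandits, also treat separately the periods in which the covariance matrix grows quickly. Here (5) makes the weighted confidence sets unnecessary, and (8) replaces the counting.

The closest result to Proposition 3 is due to Howson et al. (2023). They too split a delayed width into an undelayed width and a remainder. They control the remainder through an identity for the difference of two inverses and a further potential lemma, at the cost of a logarithmic factor. Taking the difference of inverse *square roots* makes the remainder telescope. We have not seen (8) used for this purpose, although its scalar form, telescoping consecutive step sizes, is familiar from adaptive gradient methods. Han et al. (2020) use other trace inequalities for batched bandits. The bound on the undelayed widths is standard (Hazan et al., 2007; Carpentier et al., 2020).

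Finally, Qiu et al. (2026) compare a gossiped ridge predictor with an exact delayed one in decentralised online regression. Step 2 makes a comparison of the same kind for confidence balls.

**Discussion** The original weighted ellipsoid is proved for one agent and one round, and then used for all of them, although the weights change with both. The usual remedy is a union bound, which enlarges the radius and so changes the algorithm. Our proof does not meet this issue, because (F3) is applied once, to unweighted data.

The term $ndD$ in Proposition 3 cannot be reduced by a constant factor. Suppose that all agents play each of the $d$ coordinate vectors in turn, for $D$ rounds each. At $t=dD$ the left-hand side equals $ndD$, while $\sqrt{nt\Lambda(t)}=d\sqrt{nD\ln(1+nD)}$ is of smaller order as $nD\to\infty$.

We have not revisited the clustering algorithm DCCB of Korda et al., which needs a separate argument to show that the clusters are found.

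## A Supplementary Material

### A.1 Proofs of the Standard Facts

These are the usual proofs, included for completeness.

*Proof of (F1).* Sum the inequality $\ln\lambda\le\lambda-1$ over the eigenvalues of $Q^{-1/2}PQ^{-1/2}$. ∎

*Proof of (F2).* We have $Q^{-1/2}PQ^{-1/2}\preceq I$, so $Q^{1/2}P^{-1}Q^{1/2}\succeq I$, which is the first claim. If $v$ is an eigenvector of $P^{-1/2}-Q^{-1/2}$ with eigenvalue $\lambda$, then
$$0\le v^\top(P^{-1}-Q^{-1})v=\lambda\,v^\top(P^{-1/2}+Q^{-1/2})v .$$
Hence $\lambda\ge0$. ∎

*Proof of (F3).* For each $z\in\mathbb R^d$, the noise assumption makes
$$\exp\big(z^\top Z_s/R-\tfrac12z^\top(A_s-I)z\big)$$
a nonnegative supermartingale starting at $1$. The same is true of its average over $z\sim\mathcal N(0,I)$, which equals
$$(\det A_s)^{-1/2}\exp\big(\|Z_s\|_{A_s^{-1}}^2/(2R^2)\big).$$
By Ville's maximal inequality, the probability that this ever exceeds $3/\delta$ is at most $\delta/3$. Taking logarithms gives (F3). ∎
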